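# Spatio-Temporal Weighted Regression with Fractional-Colored Noise: Minimax Rates for a Drifting Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fermín, Gómez, Torres, Araya and Roa studied geographically and temporally weighted regression on a grid of mesh $\delta$ in $\mathbb R^{1+d}$, with noise of Hurst index $H$ in time and Riesz order $\alpha$ in space. They obtained the mean square rate $\delta^{2q}$, where $q=H+(d+\alpha)/2$. We determine how far this rate can be improved at a grid site when the coefficient drifts at a constant velocity, with known smoothness $s$ in space and $r>s$ along the motion. We take $1/2<H<1$, $0\le\alpha<d$, and the worst case over one Hölder covariate bounded away from zero. Suppose that the velocity is unknown, with speed bounded away from zero and infinity. Then estimators linear in the responses improve on $\delta^{2q}$ if and only if $s>q$, while general estimators do so if and only if $(d+1)/(1/r+d/s)>q$. We find the minimax rate, including its logarithmic factors. When improvement is possible, not knowing the velocity inflates the variance by $\log n$, by a fractional power of $\log n$, or not at all, depending on the memory of the noise and the resolution of the grid. We also give, up to constants, the minimax risk at each known velocity.

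**Keywords:** Geographically and Temporally Weighted Regression · Fractional Colored Noise · Minimax Lower Bound

**MSC:** Primary 62M30, Secondary 62G08, 62C20.

## 1. Introduction

Geographically and temporally weighted regression (GTWR) is a common way of fitting relationships that change with place and time [2]. In environmental applications the pattern often travels, as when it is carried by the wind [3]. It is then smoothest along an oblique direction of space-time. The usual GTWR weights only rescale the two axes, so they cannot follow that direction.

The authors of [1] consider the model
$$Y_i=\beta_0(z_i)+\sum_{j=1}^p\beta_j(z_i)X_{i,j}+\epsilon_i \tag{1}$$
on a grid of mesh $\delta$ in $\mathbb R^{D}$, $D=d+1$. The error $\epsilon_i$ is the mass that a fractional-colored Gaussian noise gives to the cell around $z_i$. Put
$$q=H+\frac{d+\alpha}{2},\qquad \kappa=d+2-2H-\alpha,\qquad\text{so that } 2q+\kappa=2D .$$
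They derive strong consistency of weighted least squares from a mean square bound of order $\delta^{2q}$, treating the coefficient as constant over the window. But $\delta^{2q}$ is also the order of the variance of a single error. We ask when it can be beaten once the bias is counted, and by how much.

Two features of this model shape the answer. First, the covariance is separable. At a fixed site the correlation at lag $k$ has order $k^{2H-2}$, whereas along an oblique line it is $O(k^{-\kappa})$, which is smaller. Second, the errors vanish with the mesh. The best window can therefore be thinner than a cell, and then the arithmetic of the velocity matters.

We work with $1/2<H<1$, $0\le\alpha<d$, and one Hölder covariate bounded away from zero. Risks are taken at a grid site, in the worst case over such covariates. The coefficient has smoothness $s$ in space and $r>s$ along a constant velocity $v$. Define $\bar s$ by $D/\bar s=1/r+d/s$.

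- For known $v$, the minimax risk is determined up to constants by the mean covariance over the grid points of a tube (Theorem 3.1).
- For unknown $v$ with $1/2\le|v|\le2$, the rate $\delta^{2q}$ is optimal exactly when $\bar s\le q$. Otherwise we find the faster optimal rate (Theorem 3.2). Compared with the hardest known velocity, the variance is multiplied by $\log n$ if $\kappa\ge1$. If $\kappa<1$, it is multiplied by $(\log n)^\kappa$ when the tube is thinner than a cell, and by a constant otherwise.
- On the same class, linear estimators improve on $\delta^{2q}$ exactly when $s>q$. They lose a power of $n$ whenever $\bar s>q$ (Theorem 3.3). This covers GTWR with any kernel, bandwidth and scale factors chosen without looking at the responses.

Minimax rates under long memory go back to [4, 5]. Fractional sheets with smoothness along the coordinate axes are treated in [6], and the effect of oblique directions on partial sums of long-memory fields in [7]. The closest work on unknown directions is [8, 9], for uncorrelated noise. Serdyukova [9] shows that an unknown orientation forces a logarithm as soon as the smoothness indices differ. Theorem 3.2 shows that this can fail under fractional-colored noise. Diophantine effects on minimax rates appear in [10], for deconvolution. General theory expresses the risk over a convex class through a modulus of continuity [11], and bounds it over finite unions up to a logarithm [12, 13]. It does not evaluate that modulus here or decide whether the logarithm is present.

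Several tools are borrowed. Our estimator combines iterated twicing [15], the pairwise convolutions of [14] and the min–max rule of [13]. Lemma 2.2 is a form of Wiener's argument for positive definite functions (see [16]). The lower bounds use the second moment method [17], which for $\kappa=1$ becomes the $L^2$ computation for multiplicative chaos [18].

Section 2 describes the model and the estimators. Section 3 states and proves the theorems, and Section 4 gives examples. The lemmas are proved in the Appendix.

## 2. The model

### 2.1 Regression model with a drifting coefficient

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm, and $\langle x\rangle=1+|x|$. Let $\delta=n^{-1/D}$. At the sites $\delta x\in[-1,1]^D$, where $x=(k,m)\in\mathbb Z\times\mathbb Z^d$, we observe $X(\delta x)$ and
$$Y_x=\beta(\delta x)X(\delta x)+\epsilon_x . \tag{2}$$
The number of sites has order $n$. The origin is placed at the site of interest, so the target is $\beta(0)$.

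**Assumption M1.** The covariate and the noise are independent.

Call a function *$\gamma$-smooth* if its derivatives of order $\lceil\gamma\rceil-1$ are Hölder with exponent $\gamma-\lceil\gamma\rceil+1$ and constant 1. Fix $0<s\le r$.

**Assumption M2.** For some $v\in\mathbb R^d$ with $|v|\le2$, we have $\beta(t,u)=g(t,u-tv)$. Here $|g|\le1$, every $g(\cdot,y)$ is $r$-smooth, and every $g(t,\cdot)$ is $s$-smooth.

This class is denoted by $\mathcal F_v$. Thus $\mathcal F_0$ is an ordinary anisotropic Hölder ball. For unknown velocity we use
$$\mathbb V=\{v:1/2\le|v|\le2\},\qquad \mathcal F=\bigcup_{v\in\mathbb V}\mathcal F_v .$$

Throughout, $n$ is large. Constants, including those in $\lesssim$ and $\asymp$, depend only on $d,H,\alpha,r,s$ and the constants of Assumption C1 below. All of these are treated as known. A quantity is *polynomially small* if it is $O(n^{-c})$ for some $c>0$.

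### 2.2 Fractional-colored noise

**Assumption N1.** Let $1/2<H<1$ and $0\le\alpha<d$. Let $W^H$ be the centered Gaussian noise for which $W^H(I\times A)$ and $W^H(I'\times A')$ have covariance
$$H(2H-1)\int_I\!\int_{I'}|t-t'|^{2H-2}dt\,dt'\ \times\ \gamma_{\alpha,d}\int_A\!\int_{A'}\|u-u'\|^{\alpha-d}du\,du' ,$$
where $\gamma_{\alpha,d}>0$ is the Riesz constant. For $\alpha=0$ the second factor is $\operatorname{vol}(A\cap A')$. As in [1], $\epsilon_x=W^H(\delta x+\delta V)$ with $V=(-1,1]\times\{\|u\|\le1\}$.

By scaling, $\epsilon_x=\delta^q\xi_x$, where $\xi$ is stationary on $\mathbb Z^D$ with a covariance $\rho(k,m)=\rho_1(k)\rho_2(m)$ that does not depend on $n$. Note that $0<\kappa<D$, and that $\kappa\le1$ implies $\alpha>0$.

For a bounded set $S\subset\mathbb R^D$, let $\#S$ be its number of lattice points and $\rho(S)$ the sum of $\rho$ over them. For finitely supported sequences, put
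$$(w,w')_\rho=\sum_{x,y}w(x)w'(y)\rho(x-y),\qquad \|w\|_\rho^2=(w,w)_\rho,\qquad \widehat w(\zeta)=\sum_xw(x)e^{i\zeta\cdot x}.$$

**Lemma 2.1.** *Under N1 the following hold.*

1. *$\rho_1(k)\asymp\langle k\rangle^{2H-2}$ and $0\le\rho_2(m)\lesssim\langle m\rangle^{\alpha-d}$. The last bound is two-sided if $\alpha>0$. In all cases $\sum_{|m|\le R}\rho_2(m)\asymp\langle R\rangle^\alpha$ for $R\ge0$.*
2. *$|\rho_2(m')-\rho_2(m)|\lesssim|m'-m|\,|m|^{\alpha-d-1}$ if $m\neq0$ and $|m'-m|\le|m|/2$.*
3. *$\|w\|_\rho^2\gtrsim\int_{|\zeta|\le1/D}|\widehat w(\zeta)|^2|\zeta|^{\kappa-D}d\zeta$.*

**Lemma 2.2.** *Let $Q=-Q$ be a convex body in $\mathbb R^D$, let $z\in\mathbb R^D$ and let $R\ge1$. With $C_R=(8R+2)^D$,*
$$\rho(z+RQ)\le C_R\,\rho(Q),\qquad \#(z+RQ)\le C_R\,\#Q,\qquad \#Q\ge2^{-D}\operatorname{vol}Q .$$

The proofs are in Sections A.1 and A.2.

### 2.3 The covariate

**Assumption C1.** For fixed $C_X\ge1$ and $\alpha_X>0$, almost surely $|X(z)|\ge1/C_X$ and $|X(z)-X(z')|\le C_X|z-z'|^{\alpha_X}$ on $[-1,1]^D$.

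**Remark 2.1.** Model (2) has the form used in the simulations of [1], and the hypotheses of [1] also lead to a single covariate. Letting $\delta\to0$ in their condition C2(iii) makes $X_jX_k$ uncorrelated at distinct points. Their continuity condition C2(ii) then gives $\operatorname{Var}(X_j(z)X_k(z))=0$. Hence the matrix $(\mathbb EX_j(z)X_k(z))_{j,k}$ has rank at most one. Their proof inverts this matrix, which requires $p=1$ and $|X|$ locally bounded away from zero.

Our Hölder condition is on paths, and so is stronger than theirs. It is used only in Step 4 of the proof of Theorem 3.2.

For a class $\mathcal G$ of coefficients, define
$$R_n(\mathcal G)=\inf_{\hat\beta}\ \sup_X\ \sup_{\beta\in\mathcal G}\mathbb E\big(\hat\beta-\beta(0)\big)^2,$$
where $X$ ranges over covariates satisfying M1 and C1. Define $R_n^{\rm lin}$ in the same way, using only estimators $\sum_xw(x)Y_x$ whose weights may depend on $X$ but not on $Y$.

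**Remark 2.2.** All lower bounds are proved with $X\equiv1$. They therefore also hold for the intercept of (1), with any other covariates independent of the noise: set the other coefficients to zero. They hold as well when $X$ is a single symmetric random sign, as one sees by multiplying (2) by $X$. That covariate satisfies conditions C1–C2 of [1].

### 2.4 The weighted estimators

For a bias level $0<a\le1$, put
$$M=a^{1/r}/\delta,\qquad \omega=a^{1/s}/\delta,\qquad N=M\omega^d=na^{D/\bar s}.$$
The tube of velocity $v$ and its mean covariance are
$$Q_v=\{(k,m)\in\mathbb R^D:|k|\le M,\ |m-kv|\le\omega\},\qquad \mathcal V_v(a)=\frac{\rho(Q_v)}{\#Q_v}.$$
Lemma 2.2 gives $\#Q_v\ge N$.

A *window* is a finite set $A\subset\mathbb Z^D$ containing $0$. Let $\mu_A$ be its uniform distribution, $\iota$ the unit mass at $0$, and $J=2\lceil r\rceil$. Write $A^J=A+\dots+A$, with $J$ terms. Define
$$\nu_A=\iota-(\iota-\mu_A)^{*J},\qquad \nu_{A,A'}=\iota-(\iota-\nu_A)*(\iota-\nu_{A'}).$$
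For a window $A$ and a finite family $\mathcal A$ of windows, the estimators are
$$\hat\beta_A=\sum_x\nu_A(x)\frac{Y_x}{X(\delta x)},\qquad \hat\beta_{\mathcal A}=\min_{A\in\mathcal A}\max_{A'\in\mathcal A}\sum_x\nu_{A,A'}(x)\frac{Y_x}{X(\delta x)} .$$
The first is the weighted least squares formula with signed weights $\nu_A(x)/X(\delta x)^2$. The second is nonlinear. Every window used below has diameter $o(1/\delta)$, so only observed sites are involved.

## 3. Minimax rates

We need four auxiliary lemmas, proved in Sections A.3–A.6. The first controls the estimators. Put
$$G_A(y)=\sum_x\nu_A(x)\,\xi_{x+y}/X(\delta(x+y)).$$

**Lemma 3.1.** *Assume M1, N1 and C1, and let $\beta\in\mathcal F_v$.*

1. *Given $X$, the variable $G_A(y)$ is centered Gaussian with variance $\lesssim\rho(A^J-A^J)/\#A$. If $A=Q\cap\mathbb Z^D$ for a symmetric convex body $Q$, this is $\lesssim\rho(Q)/\#Q$.*
2. *If $A\subset2Q_v$, then $|\hat\beta_A-\beta(0)|\le Ca+\delta^q|G_A(0)|$.*
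3. *If $\mathcal A$ contains a window $A\subset2Q_v$, then*
$$\mathbb E(\hat\beta_{\mathcal A}-\beta(0))^2\lesssim a^2+\delta^{2q}\max_{y\in A^J}\mathbb E\max_{A'\in\mathcal A}G_{A'}(y)^2 .$$

For the lower bounds, a bump on the tube is not always hard enough, because neighboring sites help to predict the noise inside it. We use instead the convolution of the bump with the covariance. Fix a smooth $\phi:\mathbb R^D\to[0,1]$ equal to 1 on $[-1,1]^D$ and to 0 outside $[-2,2]^D$. Put
$$\Psi_v(k,m)=\phi\Big(\frac kM,\frac{m-kv}{\omega}\Big),\qquad w_v=\frac{b}{\delta^q\rho(Q_v)}\,\Psi_v\big|_{\mathbb Z^D}.$$

**Lemma 3.2.** *There is $\varepsilon_0\in(0,1]$ such that the following hold for $0<b\le\varepsilon_0a$.*

1. *$\|w_v\|_\rho^2\lesssim b^2/(\delta^{2q}\mathcal V_v(a))$.*
2. *Let $v,v'$ be independent and identically distributed in a set $U\subset\{|v|\le2\}$. If $\mathbb E\exp(w_v,w_{v'})_\rho\le C_0$, then $R_n(\bigcup_{v\in U}\mathcal F_v)\ge b^2/(16C_0)$.*

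Let $\bar\kappa=\min(\kappa,1)$. For $L\ge1$, put $\psi(L)=L^{-\bar\kappa}$ if $\kappa\ne1$, and $\psi(L)=L^{-1}\log(eL)$ if $\kappa=1$. This function is decreasing, and $\sum_{1\le j\le L}j^{-\kappa}\asymp L\psi(L)$.

**Lemma 3.3.** *Let $v\in\mathbb V$.*

1. *If $\omega\ge1$, then $\#Q_v\asymp N$ and $\mathcal V_v(a)\asymp\omega^{-\kappa}\psi(M/\omega)$.*
2. *If $\omega\le1/4$ and $N\ge1$, then $\mathcal V_v(a)\lesssim\psi(N)$. Every nonzero lattice point $(k,m)$ of $Q_v$ has $0<|k|/4\le|m|\le3|k|$.*
3. *In case 2, suppose that $\kappa<1$ and that $L\ge1$ is an integer. If $Q_v$ contains no progression $P_h=\{jh:j\in\mathbb Z,\ |j|\le L\}$ with $h\in\mathbb Z^D\setminus\{0\}$, then*
$$\mathcal V_v(a)\lesssim L^{1-\kappa}/N+(\omega/N)^\kappa .$$

The last lemma compares two velocities. Let $A_v=\{(k,\lfloor kv\rfloor):k\in\mathbb Z,\ |k|\le M\}$, with the floor taken coordinatewise.

**Lemma 3.4.** *Let $\omega\ge1$, let $v,v'\in\mathbb V$, and put $\theta=|v-v'|$.*

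1. *If $\kappa<1$ and $\theta\ge1/M$, then $\|\nu_{A_v}-\nu_{A_{v'}}\|_\rho^2\lesssim M^{-\kappa}\theta^{1-\kappa}$.*
2. *If $\kappa=1$ and $\theta>0$, then $(\Psi_v,\Psi_{v'})_\rho\lesssim M\omega^{2d}\log(8/\theta)$.*

### 3.1 Known velocity

**Theorem 3.1.** *Assume M1, N1 and C1, and let $0<s\le r$. Uniformly in $|v|\le2$,*
$$R_n(\mathcal F_v)\asymp\inf_{0<a\le1}\big\{a^2+\delta^{2q}\mathcal V_v(a)\big\}.$$
*Moreover, for every $0<a\le1$,*
$$R_n(\mathcal F_v)\gtrsim\min\{a^2,\ \delta^{2q}\mathcal V_v(a)\}. \tag{3}$$

*Proof.* Lemma 3.2 with $U=\{v\}$ and $b=\varepsilon_0\min\{a,\delta^q\mathcal V_v(a)^{1/2}\}$ gives (3).

Call the infimum $I$. For small $a$ the only lattice point of the tube is the origin, so $0<I\le\rho(0)\delta^{2q}$. At $a^2=I/2$ we have $\delta^{2q}\mathcal V_v(a)\ge I/2$, and (3) gives $R_n(\mathcal F_v)\gtrsim I$.

Conversely, choose $a$ at which the expression is at most $2I$, so that $a\lesssim\delta^q$. Parts 1 and 2 of Lemma 3.1, with $A=Q_v\cap\mathbb Z^D$, give $R_n(\mathcal F_v)\lesssim I$. ∎

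### 3.2 Unknown velocity

Let $\Lambda_n=\log n$ if $\kappa=1$, and $\Lambda_n=1$ otherwise. Put $s^*=(2q+\bar\kappa)/(2+\bar\kappa/r)$. For $\ell\in\{1,\log n\}$, define
$$a_n(\ell)^2=\begin{cases}\delta^{2q}, & \bar s\le q, & \text{(I)}\\[4pt] \Big(\delta^{2q}\Lambda_n\,(\ell/n)^{\bar\kappa}\Big)^{\frac{2\bar s}{2\bar s+\bar\kappa D}}, & \bar s>q,\ s<s^*, & \text{(II)}\\[6pt] \Big(\Lambda_n\,\ell^{\,\mathbf 1\{\kappa\ge1\}}\,n^{-2}\Big)^{\frac{2}{2+\bar\kappa/r+(\kappa-\bar\kappa)/s}}, & \bar s>q,\ s\ge s^*. & \text{(III)}\end{cases}$$

The following is the main result.

**Theorem 3.2.** *Assume M1, N1 and C1, and let $0<s<r$. Then*
$$\sup_{v\in\mathbb V}R_n(\mathcal F_v)\asymp a_n(1)^2\qquad\text{and}\qquad R_n(\mathcal F)\asymp a_n(\log n)^2 .$$

*Proof.* Take $a=a_n(\ell)$, with $\ell=1$ for the first claim and $\ell=\log n$ for the second.

**Step 1: regime I.** The estimator $Y_0/X(0)$ has risk $O(\delta^{2q})$. For the lower bound, note that $N\le1$, and that $\omega\to0$ because $s<\bar s\le q$.

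Let $v$ be uniform on $[1,2]^d$. For each integer $k\ne0$, the vector $kv$ is uniform modulo $\mathbb Z^d$. Hence $\mathbb E\#Q_v\le1+2M(2\omega)^d\le1+2^D$. So some $v\in\mathbb V$ has $\mathcal V_v(a)\ge\rho(0)/(1+2^D)$, and (3) proves both claims.

**Step 2: the scales in regimes II and III.** Write $a=\delta^\lambda$ up to logarithmic factors.

In regime II the definition reads $a^2=\delta^{2q}\Lambda_n(\ell/N)^{\bar\kappa}$. Thus $\lambda$ is the zero of the increasing function
$$x\mapsto2x-2q-\bar\kappa D(1-x/\bar s).$$
This function is negative at $q$ and at $s$, and positive at $\bar s$. Therefore $\max(q,s)<\lambda<\bar s$, and
$$a^2\asymp\delta^{2q}\psi(L),\quad L:=\lfloor N/\ell\rfloor,\qquad \omega\text{ and }1/L\text{ are polynomially small.} \tag{4}$$

In regime III, the condition $s\ge s^*$ is equivalent to $\lambda\le s$. Since $n^{-2}=\delta^{2q+\kappa}$ and $r>s$,
$$a^2\asymp\ell^{\,\mathbf 1\{\kappa\ge1\}}\delta^{2q}\omega^{-\kappa}\psi(M/\omega),\qquad \omega\ge1,\qquad \omega/M\text{ is polynomially small.} \tag{5}$$

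Theorem 3.1 and Lemma 3.3 now prove the first claim in regime III, and its upper bound in regime II. They also prove the lower bound of the second claim in regime III when $\kappa<1$, since then $a_n(\ell)$ does not depend on $\ell$.

**Step 3: upper bound for unknown velocity, except in regime III with $\kappa<1$.** We use the standard bound for $K$ centered Gaussian variables,
$$\mathbb E\max_{i\le K}G_i^2\lesssim\log(2K)\max_i\mathbb EG_i^2, \tag{6}$$
conditionally on $X$. Take an $(\omega/M)$-net of $\mathbb V$ with at most $n^C$ points. For each $v\in\mathbb V$, some net point $v'$ has $Q_{v'}\subset2Q_v$. By Lemma 3.1(3), it suffices to choose a window in each $Q_{v'}$ so that $\mathbb E\max_AG_A(y)^2\lesssim a^2\delta^{-2q}$.

If $\kappa\ge1$, choose $Q_{v'}\cap\mathbb Z^D$. Then (6) gives the bound $\log n\cdot\sup_v\mathcal V_v(a)$, which suffices by Lemma 3.3, (4) and (5).

Now let $\kappa<1$ in regime II, where the required bound is $L^{-\kappa}$. If $Q_{v'}$ contains a progression $P_h$, choose that progression. Otherwise choose $Q_{v'}\cap\mathbb Z^D$.

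By Lemma 3.3(3) and (4), windows of the second kind have variance $\lesssim L^{-\kappa}/\log n$. For a chosen progression, Lemma 3.3(2) gives $\rho(jh)\lesssim|jh|^{-\kappa}$ for $j\ne0$. Its variance is therefore
$$\lesssim L^{-1}\sum_{|j|\le2JL}\rho(jh)\lesssim L^{-1}+(L|h|)^{-\kappa}.$$
If $|h|^\kappa\ge\log n$, this too is $\lesssim L^{-\kappa}/\log n$. By (6), all these windows together contribute $O(L^{-\kappa})$.

The remaining progressions have variance $\lesssim(L|h|)^{-\kappa}$, and $O(2^{iD})$ of them satisfy $2^i\le|h|<2^{i+1}$. By (6), their maximum has $L^2$ norm at most
$$CL^{-\kappa/2}\sum_{i\ge0}(i+1)^{1/2}2^{-i\kappa/2}\lesssim L^{-\kappa/2}.$$

**Step 4: upper bound in regime III with $\kappa<1$.** Here $a^2\asymp\delta^{2q}M^{-\kappa}$. Use the windows $A_{v'}$, with $v'$ in a maximal $1/M$-separated subset of $\mathbb V$. Since $\omega\ge1$, every $2Q_v$ contains one of them.

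The points of $A_{v'}^J-A_{v'}^J$ satisfy $|k|\le2JM$ and $|m-kv'|\le2J$. So Lemma 3.1(1) bounds each variance by $CM^{-\kappa}$.

Split $1/X(\delta x)$ into $1/X(0)$ and a remainder. By C1, the remainder is $O(a^{\alpha_X/r})$ at all sites used. By (6) and the variance bound in Section A.3, its contribution to $\mathbb E\max_AG_A(y)^2$ is
$$\lesssim a^{2\alpha_X/r}M^{-\kappa}\log n=o(M^{-\kappa}).$$

For the main part, chain along $2^{-i}$-nets of the finite set of velocities. These nets have $O(2^{id})$ points. By Lemma 3.4(1), stationarity and (6), the maximum has $L^2$ norm at most
$$CM^{-\kappa/2}\sum_{i\ge0}(i+1)^{1/2}2^{-i(1-\kappa)/2}\lesssim M^{-\kappa/2}.$$
Lemma 3.1(3) gives the upper bound.

**Step 5: a criterion for the lower bounds.** Take $b=\varepsilon a$ with $\varepsilon\le\varepsilon_0$. Suppose that, under a prior on $\mathbb V$, we can write $w_v=w_v^0+w_v^1$ with nonnegative parts such that
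$$\|w_v\|_\rho^2\le C\varepsilon^2\log n,\qquad \|w_v^0\|_\rho\le C,\qquad \|\mathbb Ew_v^1\|_\rho\le Cn^{-c}, \tag{7}$$
where $C$ and $c$ do not depend on $\varepsilon$.

Put $S=(w_v,w_{v'})_\rho-(w_v^0,w_{v'}^0)_\rho$. Since $\rho\ge0$, we have $0\le S\le C\varepsilon^2\log n$. By independence,
$$\mathbb ES=2(\mathbb Ew_v^0,\mathbb Ew_v^1)_\rho+\|\mathbb Ew_v^1\|_\rho^2\lesssim n^{-c}.$$
As $e^S\le1+Sn^{C\varepsilon^2}$, the expectation in Lemma 3.2(2) is bounded for a small fixed $\varepsilon$. So (7) implies $R_n(\mathcal F)\gtrsim a^2$.

**Step 6: lower bound in regime III with $\kappa\ge1$.** Let $v$ be uniform on $\mathbb V$. Lemma 3.3(1) gives $\rho(Q_v)\asymp\omega^{D-\kappa}\Lambda_n$. With (5), this yields
$$0\le w_v\lesssim\varepsilon\Big(\frac{\log n}{M\omega^{2d+1-\kappa}\Lambda_n}\Big)^{1/2}\Psi_v. \tag{8}$$

If $\kappa=1$, then (8) and Lemma 3.4(2) give
$$\exp(w_v,w_{v'})_\rho\le(8/|v-v'|)^{C\varepsilon^2}.$$
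This is integrable when $C\varepsilon^2<d$, and Lemma 3.2 applies.

If $\kappa>1$, we check (7) with $w_v^0=0$. The first bound follows from Lemma 3.2(1). The function $\mathbb E\Psi_v(k,m)$ is $\lesssim\min\{1,(\omega/|k|)^d\}$, and it vanishes unless $|k|\le2M$ and $|m|\le2|k|+2\omega$. Hence
$$\mathbb E\Psi_v(x)\lesssim\sum_R(\omega/R)^d\,\mathbf 1\{|x|\le4R\},$$
where $R$ runs over the numbers $2^i\omega\le4M$, $i\ge0$. Each indicator has norm $\lesssim R^{D-\kappa/2}$ by Lemma 2.1(1). Therefore
$$\|\mathbb Ew_v\|_\rho\lesssim(\log n)^{1/2}\sum_R\Big(\frac RM\Big)^{1/2}\Big(\frac\omega R\Big)^{(\kappa-1)/2}\lesssim(\log n)^{3/2}\Big(\frac\omega M\Big)^{\min(1,\kappa-1)/2}.$$
This is polynomially small, so (7) holds.

**Step 7: lower bounds in regime II.** We use velocities close to one grid step per time step. Let $e_1$ be the first coordinate vector of $\mathbb R^d$, and take
$$v=e_1+\eta,\qquad \eta\text{ uniform on }\{\omega/(2L)\le|\eta|\le\omega/L\}.$$
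Write lattice points as $(k,ke_1+j)$, and call $j\in\mathbb Z^d$ the line of the point. The point lies in $2Q_v$ exactly when $|k|\le2M$ and $|j-k\eta|\le2\omega$.

On line $0$, all points with $|k|\le L$ lie in $Q_v$, and none with $|k|>4L$ lies in $2Q_v$. By Lemma 2.1(1),
$$\rho(Q_v)\gtrsim L\psi(L). \tag{9}$$

On a line $j\ne0$, membership in $2Q_v$ forces $|j|\le2|k|\omega/L$, because $\omega\le1/4$. When this inequality holds,
$$\mathbb P\big((k,ke_1+j)\in2Q_v\big)\lesssim(L/|k|)^d\lesssim(\omega/|j|)^d. \tag{10}$$
For each $k$ there are $O((|k|\omega/L)^d)$ such lines. The first bound in (10) thus gives $\mathbb E\#(2Q_v)\lesssim L+M\omega^d\lesssim N$.

Condition the prior on the event $\#(2Q_v)\le CN$, with $C$ chosen so that this event has probability at least $1/2$. Then (10) still holds, and by (9) every velocity in the event satisfies
$$\mathcal V_v(a)\gtrsim\psi(L)/\ell. \tag{11}$$
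For $\ell=1$, the bounds (3), (4) and (11) prove the lower bound of the first claim.

For $\ell=\log n$, let $w_v^0$ be the restriction of $w_v$ to line $0$. The first bound in (7) follows from Lemma 3.2(1), (4) and (11). By (4) and (9),
$$w_v\lesssim\frac{\Psi_v}{L\,\psi(L)^{1/2}}.$$
On any line, the indicator of $\{|k|\le R\}$, $R\geq1$, has norm $\lesssim R\,\psi(R)^{1/2}$. Hence $\|w_v^0\|_\rho\lesssim1$. The second bound in (10) and the triangle inequality give
$$\|\mathbb Ew_v^1\|_\rho\lesssim\frac{M\psi(M)^{1/2}}{L\psi(L)^{1/2}}\sum_{0<|j|\le4M}\frac{\omega^d}{|j|^d}\lesssim(\log n)^2\Big(\frac{\psi(M)}{\psi(L)}\Big)^{1/2}.$$
This is polynomially small, since $L/M\le\omega^d$. So (7) holds, and the proof is complete. ∎

### 3.3 The limit of linear weighting

**Theorem 3.3.** *Under the assumptions of Theorem 3.2,*
$$R_n^{\rm lin}(\mathcal F)\asymp\begin{cases}\delta^{2q},& s\le q,\\ n^{-4s/(2s+\kappa)},& s>q.\end{cases}$$
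*If $\bar s>q$, then $R_n(\mathcal F)/R_n^{\rm lin}(\mathcal F)$ is polynomially small.*

*Proof.* Let $a^2$ be the stated rate and $\omega_0=\max(1,\omega)$. In both cases $a^2=\delta^{2q}\omega_0^{-\kappa}$ and $a\le(\delta\omega_0)^s$.

The cube $Q=[-\omega/3,\omega/3]^D$ lies in every $Q_v$, and $\rho(Q)/\#Q\asymp\omega_0^{-\kappa}$. Lemma 3.1 gives the upper bound.

For the lower bound, put $\tau_0=1/(2D\omega_0)$ and let $\zeta=(\tau,\eta)\in[\tau_0,2\tau_0]^D$. The velocity $v=-(\tau/\eta_1)e_1$ belongs to $\mathbb V$. For $b=ca$ with $c$ small, the function
$$\beta(t,u)=b\cos\big((\tau t+\eta\cdot u)/\delta\big)=b\cos\big(\eta\cdot(u-tv)/\delta\big)$$
belongs to $\mathcal F_v$. At this function, a linear estimator with weights $w$ has conditional bias $b(\operatorname{Re}\widehat w(\zeta)-1)$.

So either its maximal risk exceeds $b^2/4$, or $\mathbb E|\widehat w(\zeta)|^2\ge1/4$ for all these $\zeta$. In the second case Lemma 2.1(3) shows that its risk at $\beta=0$ is $\gtrsim\delta^{2q}\tau_0^\kappa\asymp a^2$.

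Finally, write the linear rate as $\delta^{2\lambda_0}$, and compare $\lambda_0$ with the exponent $\lambda$ of Step 2. In regime II, $\lambda>\max(q,s)\ge\lambda_0$. In regime III, $2s\ge2q+\bar\kappa(1-s/r)$ gives $s>q$, and then
$$\lambda=\frac{2D}{2+\bar\kappa/r+(\kappa-\bar\kappa)/s}>\frac{2D}{2+\kappa/s}=\lambda_0 .\qquad ∎$$

## 4. Examples

Theorem 3.1 also gives the rate at individual velocities. In this section constants may depend on $v$.

- **Static coefficient.** Lemma 2.1(1) gives $\mathcal V_0(a)\asymp\langle M\rangle^{2H-2}\langle\omega\rangle^{\alpha-d}$.
- **Rational $v\in\mathbb V$.** If $\omega\to0$ and $M\to\infty$, the lattice points of the tube form a progression with fixed step. So $\mathcal V_v(a)\asymp\psi(M)$.
- **Badly approximable $v\in\mathbb V$.** This means $\operatorname{dist}(kv,\mathbb Z^d)\gtrsim|k|^{-1/d}$ for integers $k\ne0$. Let $\kappa<1$, $\omega\le1/4$ and $N\ge1$. Lattice points of the tube are $\gtrsim\omega^{-d}$ apart in time, and each has $\rho\gtrsim M^{-\kappa}$. So $\#Q_v\asymp N$ and $\mathcal V_v(a)\asymp N^{-1}+M^{-\kappa}$.

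The table lists the resulting exponents of $1/n$ in the mean square error, with logarithms omitted. Both models have $H=0.9$. Model 1 has $(d,\alpha,s,r)=(1,0.7,1.5,6)$ and lies in regime II. Model 2 has $(d,\alpha,s,r)=(2,0,3,10)$ and lies in regime III.

| | Model 1 | Model 2 |
|---|---|---|
| Rate $\delta^{2q}$ of [1] | 1.750 | 1.267 |
| Unknown $v\in\mathbb V$, linear estimators | 1.750 | 1.463 |
| Static coefficient, all estimators | 1.820 | 1.489 |
| Unknown $v\in\mathbb V$, all estimators | 1.862 | 1.600 |
| Known rational or badly approximable $v\in\mathbb V$ | 1.920 | 1.600 |

In both models, a coefficient moving at an unknown velocity is easier to estimate than one known to be at rest. In Model 1, no linear estimator improves on [1] when the velocity is unknown, but the min–max estimator does. The gap between the last two rows of that column comes from the nearly rational velocities of Step 7.

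## A. Appendix

### A.1 Proof of Lemma 2.1

The factor $\rho_1(k)$ is a positive multiple of $\int_{-1}^1\int_{-1}^1|k+t-t'|^{2H-2}dt\,dt'$. For $\alpha>0$, the factor $\rho_2(m)$ is a positive multiple of the integral of $\|m+u-u'\|^{\alpha-d}$ over two unit balls. Both kernels are positive and locally integrable, which gives part 1. For $\alpha=0$, the sequence $\rho_2$ is nonnegative, positive at $0$, and zero for $\|m\|\ge2$.

Part 2 follows from the mean value theorem when $|m|\ge8$. Only finitely many pairs $(m,m')$ remain.

For part 3, the spectral form of the covariance is
$$\|w\|_\rho^2=c\int_{\mathbb R^D}|\widehat w(\zeta)|^2\,|\widehat{\mathbf 1_V}(\zeta)|^2\,|\tau|^{1-2H}\|\eta\|^{-\alpha}d\zeta,\qquad\zeta=(\tau,\eta).$$
If $|\zeta|\le1/D$, then $|\zeta\cdot z|\le1$ on $V$, so $|\widehat{\mathbf 1_V}(\zeta)|\ge\cos(1)\operatorname{vol}V$. Also $|\tau|^{1-2H}\|\eta\|^{-\alpha}\gtrsim|\zeta|^{\kappa-D}$. ∎

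### A.2 Proof of Lemma 2.2

Let $\Phi=\mathbf 1_{Q/2}*\mathbf 1_{Q/2}/\operatorname{vol}(Q/2)$, with convolution on $\mathbb R^D$. This function is positive definite, and $0\le\Phi\le\mathbf 1_Q$. For $x\in Q/2$, the set $(Q/2)\cap(x+Q/2)$ contains $x/2+Q/4$, so $\Phi(x)\ge2^{-D}$.

The restriction of $\Phi$ to $\mathbb Z^D$ has a nonnegative Fourier series, and $\rho$ has a nonnegative spectral measure. Their lattice convolution is therefore positive definite. For $x\in\mathbb Z^D$ it follows that
$$\rho(x+Q/2)\le2^D(\rho*\Phi)(x)\le2^D(\rho*\Phi)(0)\le2^D\rho(Q).$$

Choose a maximal set of lattice points $x_i\in z+RQ$ whose pairwise differences lie outside $Q/2$. The sets $x_i+Q/4$ are disjoint, so a volume comparison shows that there are at most $(4R+1)^D$ of them. The sets $x_i+Q/2$ cover the lattice points of $z+RQ$. This proves the first bound. The same argument with $\rho\equiv1$ proves the second.

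By averaging, some translate of $Q/2$ contains at least $\operatorname{vol}(Q/2)$ lattice points. Subtracting one of them from all of them gives the third bound. ∎

### A.3 Proof of Lemma 3.1

Expanding the convolution power shows that $\nu_A$ is supported on $A^J$, with $\sum|\nu_A|\le2^J$ and $\max|\nu_A|\le2^J/\#A$. Since $\rho\ge0$, the conditional variance is at most
$$C_X^2\sum_{x,x'}|\nu_A(x)||\nu_A(x')|\rho(x-x')\le C_X^2\,4^J\rho(A^J-A^J)/\#A .$$
Only the bound $|1/X|\le C_X$ is used here. If $A\subset Q$, then $A^J-A^J\subset2JQ$, and Lemma 2.2 completes part 1.

Next, $\sum_x(\iota-\nu_A)(x)\beta(\delta(x+y))$ is an average of $J$-fold differences of $\beta$ with steps in $\delta A$. In the coordinates of $g$, each step has a time component of size at most $2a^{1/r}$ and a space component of size at most $2a^{1/s}$.

Write each difference as a translated time difference plus a space difference, and expand the product. Every term contains at least $\lceil r\rceil$ time differences or at least $\lceil s\rceil$ space differences. A $\lceil\gamma\rceil$-fold difference of a $\gamma$-smooth function, with steps of size at most $h$, is $O(h^\gamma)$. Hence
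$$\sup_y\Big|\sum_x(\iota-\nu_A)(x)\beta(\delta(x+y))\Big|\lesssim a, \tag{12}$$
which proves part 2.

For part 3, let $T_{A,A'}=\sum_x\nu_{A,A'}(x)Y_x/X(\delta x)$. This array is symmetric, so
$$\min_{A'}T_{A,A'}\le\hat\beta_{\mathcal A}\le\max_{A'}T_{A,A'}.$$
By (12) and $\sum|\iota-\nu_{A'}|\le2^J$, every $T_{A,A'}$ has bias $O(a)$. Since $\nu_{A,A'}=\nu_A+(\iota-\nu_A)*\nu_{A'}$, its random part is
$$\delta^q\Big(G_A(0)+\sum_y(\iota-\nu_A)(y)\,G_{A'}(y)\Big).$$
Take the maximum of the absolute value over $A'$ and apply Minkowski's inequality. ∎

### A.4 Proof of Lemma 3.2

By Lemma 2.2, $\|\Psi_v\|_\rho^2\le\#(2Q_v)\,\rho(4Q_v)\lesssim\#Q_v\,\rho(Q_v)$. This gives part 1.

For $z\in\mathbb R^D$, define
$$\beta_v(z)=\frac b{\rho(Q_v)}\sum_{x\in\mathbb Z^D}\rho(x)\,\Psi_v(z/\delta-x).$$
Then $\beta_v(0)\ge b$, and $\beta_v(\delta x)=\delta^q(\rho*w_v)(x)$ on the lattice.

Write $\beta_v(t,u)=g(t,u-tv)$. In the coordinates $(t,y)$ of $g$, each function $\Psi_v(z/\delta-x)$ is a translate of $\phi(t/a^{1/r},y/a^{1/s})$. Only $x\in z/\delta+2Q_v$ contribute at $z$, and $\rho(z/\delta+2Q_v)\lesssim\rho(Q_v)$ by Lemma 2.2.

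Thus, for $0\le i\le\lceil r\rceil$, the derivatives of $g$ of order $i$ are $O(ba^{-i/r})$ in $t$ and $O(ba^{-i/s})$ in $y$. Interpolating between consecutive orders bounds both Hölder constants by $Cb/a$. So $\beta_v\in\mathcal F_v$ if $\varepsilon_0$ is small.

Take $X\equiv1$. Revealing additional sites can only decrease the minimax risk, so we may assume that the supports of all the $w_v$ are observed. The likelihood ratio of $\beta_v$ against $\beta=0$ is
$$\exp\Big(\delta^{-q}\sum_xw_v(x)Y_x-\tfrac12\|w_v\|_\rho^2\Big).$$
Under $\beta=0$, its average over the prior has second moment $\mathbb E\exp(w_v,w_{v'})_\rho\le C_0$. In particular $C_0\ge1$.

Let $E=\{|\hat\beta|\ge b/2\}$. If $\mathbb P_0(E)\ge1/(4C_0)$, the risk at $0$ is at least $b^2/(16C_0)$. Otherwise, by Cauchy–Schwarz, $E$ has probability at most $1/2$ under the mixture. The average risk under the prior is then at least $b^2/8$. ∎

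### A.5 Proof of Lemma 3.3

*Part 1.* Each time slice of $Q_v$ has $\asymp\omega^d$ lattice points, and $M\ge\omega\ge1$. So $\#Q_v\asymp N$.

The portion of $Q_v$ with $|k|\le4\omega$ lies between the cubes of radii $\omega/3$ and $9\omega$. It contributes $\asymp\omega^{D-\kappa}$ to $\rho(Q_v)$.

On the rest of the tube, $|k|/4\le|m|\le3|k|$. This portion contributes $\lesssim\omega^d\sum_{4\omega<k\le M}k^{-\kappa}$, and the bound is two-sided if $\alpha>0$. If $\alpha=0$, then $\kappa>1$ and the first portion dominates. In all cases
$$\rho(Q_v)\asymp\omega^{D-\kappa}(M/\omega)\,\psi(M/\omega),$$
and we divide by $N$.

*Part 2.* Each time slice has at most one lattice point. For $k\ne0$, the inequality $|m-kv|\le1/4$ gives $|k|/4\le|m|\le3|k|$, and so $\rho(k,m)\lesssim|k|^{-\kappa}$. Hence $\rho(Q_v)\lesssim\sum_{1\le j\le\#Q_v}j^{-\kappa}$, and $\mathcal V_v(a)\lesssim\psi(\#Q_v)\le\psi(N)$.

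*Part 3.* Let $B(R)$ count the lattice points of $Q_v\cap\{|k|\le R\}$. If these points are collinear, then by symmetry and convexity they form a progression centered at $0$. The hypothesis then gives $B(R)<2L+1$.

Otherwise two of them are linearly independent. Their time coordinates are nonzero, so they remain independent after projection to some coordinate plane $(k,m_i)$. This projection is injective on the points counted, and its image lies in a parallelogram of area $4R\omega$. Pick's formula, applied to the convex hull of the image, gives $B(R)\le8R\omega+2$.

Also $B(R)\le\min(2R+1,\#Q_v)$. Summing over $R=1,2,4,\dots$,
$$\rho(Q_v)\lesssim\sum_RR^{-\kappa}B(R)\lesssim\sum_RR^{-\kappa}\big[\min(R,L)+\min(R\omega,\#Q_v)\big]\lesssim L^{1-\kappa}+\omega^\kappa(\#Q_v)^{1-\kappa}.$$
Divide by $\#Q_v$ and use $\#Q_v\ge N$. ∎

### A.6 Proof of Lemma 3.4

*Part 1.* Let $\mu,\mu'$ be the uniform distributions on $A_v,A_{v'}$. The difference $\nu_{A_v}-\nu_{A_{v'}}$ is the convolution of $\mu-\mu'$ with a sequence of $\ell^1$ norm at most $J2^{J-1}$. Since $\|\cdot\|_\rho$ is translation invariant, it suffices to bound $\|\mu-\mu'\|_\rho$.

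Put $p_k=\lfloor kv\rfloor$, $p_k'=\lfloor kv'\rfloor$ and $\Delta=2M\theta\ge2$. Then $|p_k-p_k'|\le\Delta$ for $|k|\le M$, and
$$\|\mu-\mu'\|_\rho^2=\frac1{(\#A_v)^2}\sum_{k,l}\rho_1(k-l)\big[\rho_2(p_k-p_l)-\rho_2(p_k-p_l')+\rho_2(p_k'-p_l')-\rho_2(p_k'-p_l)\big].$$
If $|k-l|\le8\Delta$, drop the negative terms. The summand is then at most $C\langle k-l\rangle^{-\kappa}$.

If $|k-l|>8\Delta$, both $|p_k-p_l|$ and $|p_k'-p_l'|$ are at least $|k-l|/4>2\Delta$. By Lemma 2.1(2), the summand is at most $C\Delta|k-l|^{-\kappa-1}$.

The total is $\lesssim\Delta^{1-\kappa}/M\asymp M^{-\kappa}\theta^{1-\kappa}$.

*Part 2.* Put $\gamma=2-2H\in(0,1)$. Since $\kappa=1$, we have $\alpha-d=\gamma-1$. For real $x\ge0$, splitting the sum at $j=2\langle x\rangle$ gives
$$\sum_{0\le j\le4M}\langle j\rangle^{-\gamma}\langle j-x\rangle^{\gamma-1}\lesssim1+\log_+(M/\langle x\rangle). \tag{13}$$

The lattice points of $2Q_v$ are covered by $O(\omega^d)$ lines $\{(k,p_k+o):|k|\le2M\}$ with $o\in\mathbb Z^d$, and likewise for $v'$. Fix one line of each family, with offsets $o$ and $o'$.

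Compare time $k+j$ on the first line with time $k$ on the second. The spatial difference is $jv+y_k+O(1)$, where $y_k=k(v-v')+o-o'$. Moreover
$$\langle jv+y_k\rangle\gtrsim\big\langle|j|-|y_k|/|v|\big\rangle.$$
By (13), the sum of the covariances over $j$ is $\lesssim1+\log_+(M/\langle y_k\rangle)$.

Look at a coordinate in which $v-v'$ has size $\theta\le4$. It shows that $\langle y_k\rangle\ge(\theta/4)\langle k-k_0\rangle$ for some real $k_0$. The sum over $k$ is therefore at most a constant times
$$\sum_{|k|\le2M}\Big(1+\log\frac4\theta+\log_+\frac M{\langle k-k_0\rangle}\Big)\lesssim M\log\frac8\theta .$$
There are $O(\omega^{2d})$ pairs of lines, which proves the claim. ∎

## References

[1] L. J. Fermín, S. Gómez, S. Torres, H. Araya and T. Roa. Spatio-temporal weighted regression model with fractional-colored noise: parameter estimation and consistency. arXiv:2309.11402, 2023.

[2] A. S. Fotheringham, R. Crespo and J. Yao. Geographical and temporal weighted regression (GTWR). *Geographical Analysis* 47, 2015.

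[3] D. R. Cox and V. Isham. A simple spatial-temporal model of rainfall. *Proc. R. Soc. Lond. A* 415, 1988.

[4] P. Hall and J. D. Hart. Nonparametric regression with long-range dependence. *Stochastic Process. Appl.* 36, 1990.

[5] Y. Wang. Function estimation via wavelet shrinkage for long-memory data. *Ann. Statist.* 24, 1996.

[6] R. Benhaddou and Q. Liu. Anisotropic functional deconvolution with long-memory noise: the case of a multi-parameter fractional Wiener sheet. arXiv:1812.07479, 2018.

[7] V. Pilipauskaitė and D. Surgailis. Scaling limits of linear random fields on $\mathbb Z^2$ with general dependence axis. In *In and Out of Equilibrium 3*, Birkhäuser, 2021.

[8] O. Lepski and N. Serdyukova. Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* 42, 2014.

[9] N. Serdyukova. Pointwise minimax lower bounds under a multi-index constraint: the price of an unknown orientation. arXiv:2610.19208, 2026.

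[10] I. M. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32, 2004.

[11] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[12] T. T. Cai and M. G. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.* 32, 2004.

[13] A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. arXiv:1804.00355, 2018.

[14] A. Goldenshluger and O. Lepski. Universal pointwise selection rule in multivariate function estimation. *Bernoulli* 14, 2008.

[15] W. Stuetzle and Y. Mittal. Some comments on the asymptotic behavior of robust smoothers. In *Lecture Notes in Mathematics* 757, Springer, 1979.

[16] H. S. Shapiro. Majorant problems for Fourier coefficients. *Quart. J. Math.* 26, 1975.

[17] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

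[18] J.-P. Kahane. Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9, 1985.
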